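\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Randomized Strategyproof Facility Location on Trees and Cycles:\\ Characterizing Unanimous Mechanisms under Uncertain Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner must locate one facility using only the locations that strategic agents report. When an agent's cost is exactly his distance to the facility, randomized strategyproof mechanisms can outperform deterministic ones, and no characterization of them is known. We characterize them on the line, on trees and on the cycle when the planner is slightly unsure of the cost function.

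Suppose that a mechanism is unanimous, and is strategyproof in expectation for the cost $(\text{distance})^q$ for every $q$ in some open interval of exponents above $1$, such as $(1,1+\varepsilon)$. We show that on the line it is a fixed lottery over generalized medians. On a tree, the probability that the facility lies in a branch depends only on which agents lie in that branch. On a cycle, the mechanism is a random dictatorship. Conversely, all of these mechanisms are strategyproof for every nondecreasing cost. It follows that, under this uncertainty and for an even number of agents, the ratio $2^{1-1/p}$ of the median is optimal among all randomized mechanisms, on every tree and for every $L_p$ norm of the distances. No single exponent suffices for the characterization.
\end{abstract}

\section{Introduction}

We study how to place one facility on a road network that is shared by $n$ agents. Each agent wants the facility to be close to him, and only he knows where he is. The planner collects reports and chooses a location, possibly at random. She cannot use payments, and she wants her mechanism to be {\em strategyproof}: no agent should be able to lower his expected cost by lying. Deterministic mechanisms of this kind are well understood, provided that they respect unanimous reports. They are the generalized medians on the line~\cite{moulin,bj}, their natural extensions on trees, and the dictatorships on a cycle~\cite{sv}.

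Procaccia and Tennenholtz~\cite{pt} showed that lotteries can do more. Their LRM mechanism picks the leftmost report, the rightmost report and their midpoint with probabilities $1/4$, $1/4$ and $1/2$. It approximates the maximum distance within $3/2$, whereas deterministic mechanisms cannot beat $2$. Feldman and Wilf~\cite{fw} obtained a similar gain for the $L_2$ norm. Feigenbaum, Sethuraman and Ye~\cite{fsy} proved that the median has the best deterministic ratio, $2^{1-1/p}$, for every $L_p$ norm, and that LRM improves on it for two agents and $p>1$. Networks are studied in~\cite{afpt,meir}, and $L_p$ objectives in higher dimensions in~\cite{clw,hastings}.

Feigenbaum et al.\ close with three questions. Does randomization help for general $p$? Can the randomized strategyproof mechanisms be characterized on particular topologies, and what happens on trees and cycles? And what remains true if an agent's cost is not exactly his distance? The last question is specific to lotteries, because all increasing functions of distance rank sure outcomes in the same way. Fotakis and Tzamos~\cite{ft} design mechanisms for known concave costs, and prove an inapproximability result for an exponential cost. Characterizing strategyproofness in expectation is still listed as open in~\cite{gkss}.

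In this paper we answer these questions for a planner who does not know the cost function exactly. Suppose she knows only that the cost at distance $r$ is $r^q$ for some $q\in(1,1.001)$, so that the agents are very slightly averse to risk. We determine all the unanimous strategyproof mechanisms available to her on the line, on trees and on the cycle. We assume no anonymity, continuity, efficiency, or shift or scale invariance. The same conclusions hold for other small families of costs. One of them describes risk-neutral agents who live at an unknown distance of less than $\varepsilon$ from a straight road.

The closest earlier results are ordinal. Ehlers, Peters and Storcken~\cite{eps} characterize the unanimous rules on the line for which the truthful lottery {\em stochastically dominates} every alternative; see~\cite{morimoto} for other domains, and~\cite{prss,pu} for the decomposition into deterministic rules. Peters, Roy and Sadhukhan~\cite{prs} treat finite graphs, allowing all preferences that are single-peaked on a spanning tree. The mechanisms we arrive at are the counterparts of theirs, but our hypothesis is much weaker on its face. Stochastic dominance is an incentive constraint for every increasing cost, including step functions. Our constraints concern a one-parameter family of almost linear costs. Our results also contrast with the case of payments, where risk aversion can be accommodated without changing the allocation rule~\cite{dp}.

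Section 2 gives the model. In Section 3 we observe that the first-order conditions for truthfulness are linear {\em equations} in the cost function, so they extend from a small family to all smooth test functions. The incentive inequalities do not extend in this way. Section 4 recovers the mechanism from the equations, unanimity, and the nonnegativity of probabilities. Section 5 derives the optimal approximation ratios and examines a single known exponent. Section 6 lists what remains open.

\section{Model}

Let $N=\{1,\dots,n\}$, $n\ge2$. The network $G$ is either a cycle or a tree with finitely many edges. Edges are intervals and may be unbounded, so the real line is a tree. Agents and the facility may be at any point of $G$, and $d$ is the shortest-path distance. A {\em mechanism} is a Borel measurable map from profiles $\x\in G^n$ to probability distributions $\mu_\x$ on $G$. We write $Y_\x$, or just $Y$, for a sample from $\mu_\x$. The mechanism is {\em unanimous} if $Y_{(z,\dots,z)}=z$ almost surely for every $z$.

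\begin{definition}
A mechanism is strategyproof for a cost function $c$ if, for all $i$, $\x$ and $x_i'$,
$$\E\, c(d(x_i,Y_\x))\;\le\;\E\, c(d(x_i,Y_{(x_i',\x_{-i})}))\;<\;\infty .$$
It is strategyproof for a family $\mathcal C$ if it is strategyproof for each $c\in\mathcal C$.
\end{definition}

\paragraph{Example.} Let two agents be at $0$ and $1$, with cost $r^q$. If the second reports $1+\eta$, where $0\le\eta\le1$, his cost under LRM is $\frac14+\frac12(\frac{1-\eta}2)^q+\frac14\eta^q$. This is constant when $q=1$. For every $q>1$, a small exaggeration is profitable.

\bigskip

Call $c$ {\em admissible} if it is convex and continuously differentiable on $[0,\infty)$, $c(0)=c'(0)=0$, $c'(r)>0$ for $r>0$, and $c(r+1)\le K(1+c(r))$ for some constant $K$.

\begin{definition}
A family $\mathcal C$ of admissible costs is rich if the zero measure is the only finite signed measure $\tau$ on $(0,\infty)$ such that $\int c'\,d|\tau|<\infty$ and $\int c'\,d\tau=0$ for all $c\in\mathcal C$.
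\end{definition}

\begin{lemma}\label{l:rich}
The families $\{r^q: q_0<q<q_1\}$, for any $1\le q_0<q_1$, and $\{\sqrt{r^2+h^2}-h: 0<h<\varepsilon\}$, for any $\varepsilon>0$, are rich.
\end{lemma}

\begin{proof}
All these costs are admissible. For the first family, $\int r^z\,d\tau(r)$ is analytic in the strip $q_0-1<\operatorname{Re}z<q_1-1$ and vanishes for real $z$. It therefore vanishes on a vertical line, and uniqueness of the Fourier transform in the variable $\log r$ gives $\tau=0$.

For the second, differentiate $\int r(r^2+h^2)^{-1/2}d\tau=0$ repeatedly with respect to $h^2$. The finite measure $r(r^2+h^2)^{-1/2}d\tau$ then annihilates every polynomial in the bounded, one-to-one function $(r^2+h^2)^{-1}$. It is zero by the Weierstrass theorem.
\end{proof}

The second family describes an agent who lives at distance $h$ from a straight road and pays his Euclidean distance to the facility, up to an additive constant.

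As in~\cite{fsy}, the social cost of a location $y$ is the $L_p$ norm of $(d(x_1,y),\dots,d(x_n,y))$, where $1\le p\le\infty$. The {\em approximation ratio} is the least factor by which the optimal social cost must be multiplied to bound the expected social cost at every profile. A mechanism with a finite ratio is unanimous.

Throughout Sections 3 and 4, $\mathcal C$ is a rich family.

\section{The Envelope Identity}

Let a set of agents report a common point $\gamma(s)$, $s\in[a,b]$, which moves at unit speed along an edge of the tree or around the cycle. The other reports are fixed. Let $Y_s$ be the facility location and $R_s=d(\gamma(s),Y_s)$. Let $\sigma_s\in\{-1,1\}$ be the right derivative of $u\mapsto d(\gamma(u),Y_s)$ at $u=s$. Thus $\sigma_s=-1$ when the agents are heading towards the facility.

\begin{lemma}\label{l:env}
Suppose the mechanism is strategyproof for $\mathcal C$. For every continuously differentiable $\phi$ on $[0,\infty)$ with bounded derivative and $\phi'(0)=0$,
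\begin{equation}\label{e:env}
\E\,\phi(R_b)-\E\,\phi(R_a)=\int_a^b\E[\phi'(R_s)\sigma_s]\,ds .
\end{equation}
On the cycle, moreover, the antipode of $\gamma(s)$ has probability zero for almost every $s$.
\end{lemma}

\begin{proof}
Agents at a common location cannot gain by misreporting together: if they change their reports one at a time, each change weakly raises the expected cost at that location~\cite{lswz}. Fix $c\in\mathcal C$, and put $U_s(u)=\E\,c(d(\gamma(u),Y_s))$ and $V(u)=U_u(u)$. Then $V=\min_sU_s$.

We follow the usual envelope argument~\cite{ms}. The function $V\le U_a$ is bounded on $[a,b]$. Since $c'(r)\le c(r+1)$, the growth condition bounds $\E\,c'(R_s+b-a)$ uniformly in $s$. Hence the $U_s$ are uniformly Lipschitz, and $V$ is Lipschitz. Where $V'(s)$ exists, it is at least the left derivative of $U_s$ at $s$ and at most the right derivative. The right derivative is $\E[c'(R_s)\sigma_s]$. On a tree the left derivative is the same, because $c'(0)=0$. On the cycle it is larger by a positive multiple of the probability of the antipode, which must therefore be zero. In both cases,
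\begin{equation}\label{e:one}
V'(s)=\E[c'(R_s)\sigma_s]\quad\text{for almost every }s.
\end{equation}

Define a finite signed measure on $(0,\infty)$ by
$$\tau(A)=\int_A\big(\PP(R_b>r)-\PP(R_a>r)\big)\,dr-\int_a^b\E[\sigma_s\mathbf 1\{R_s\in A\}]\,ds .$$
It does not depend on $c$. The bounds above give $\int c'\,d|\tau|<\infty$, and integrating \eqref{e:one} gives $\int c'\,d\tau=0$. By richness $\tau=0$, and \eqref{e:env} is the equation $\int\phi'\,d\tau=0$.
\end{proof}

The next lemma uses only that \eqref{e:env} holds on every subinterval of $[a,b]$, in either direction.

\begin{lemma}\label{l:tools}
\begin{enumerate}
\item[(a)] $\PP(R_s\le r)\le\PP(R_{s'}\le r+|s-s'|)$ for all $s,s'$ and $r\ge0$. Thus every quantile of $R_s$ is $1$-Lipschitz in $s$.
\item[(b)] Let $I\subseteq(0,\infty)$ be an open interval. If $\PP(\sigma_s=-1,\ R_s-(s-a)\in I)=0$ for almost every $s$, then $\PP(R_b>r+b-a)=\PP(R_a>r)$ for all $r\in I$.
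\item[(c)] If $g$ is piecewise linear with slopes $\pm2$, then $\PP(R_s=g(s))=0$ for all but countably many $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be smooth and nondecreasing on $\R$, with $\phi'$ compactly supported in $(0,\infty)$. For $u\ge0$, identity \eqref{e:env} applies to $\phi(\cdot-u)$ and to $\phi'(\cdot-u)$. In particular, $\E\,\phi'(R_s-u)$ is Lipschitz in $(s,u)$. Varying $s$ and $u$ in turn, we find that the increment of $\E\,\phi(R_s-s+a)$ over an interval of length $\eta$ is the integral of $\E[\phi'(R_s-s+a)(\sigma_s-1)]$ over that interval, up to $O(\eta^2)$. Summing over a partition and refining it gives
$$\E\,\phi(R_b-b+a)-\E\,\phi(R_a)=-2\int_a^b\E[\phi'(R_s-s+a)\mathbf 1\{\sigma_s=-1\}]\,ds\;\le\;0 .$$
Let $\phi$ tend to the indicator of $(r,\infty)$, with $\phi'$ supported just to the right of $r$. This proves (b). Applied to subintervals in either direction, it also proves (a).

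For (c), an atom of $R_s$ is its $u$-quantile for some rational $u\in(0,1)$. A $1$-Lipschitz function meets each linear piece of $g$ at most once.
\end{proof}

\section{Randomized Mechanisms}

\subsection{The Line}

We state the main step in a local form, which we will reuse on trees and on the cycle.

\begin{lemma}\label{l:line}
Let $J$ be an interval. Suppose that $\x\in J^n\mapsto\mu_\x$ is a unanimous mechanism with outcomes in $\R$, and that \eqref{e:env} holds whenever a single agent moves. Then $Y_\x$ lies between the extreme reports, and there are numbers $\nu_t(S)$ such that
\begin{equation}\label{e:line}
\PP(Y_\x>t)=\nu_t(\{i:x_i>t\})\qquad(t\in J,\ t<\sup J).
\end{equation}
They are nonincreasing and right-continuous in $t$, and nondecreasing in $S$.
\end{lemma}

\begin{proof}
For $[a,b]\subseteq J$, let $e(a,b)$ be the least $e\ge0$ such that $Y_\x\in[a-e,b+e]$ almost surely for all $\x\in[a,b]^n$. Start at $(a,\dots,a)$ and move the agents to their reports one at a time. By Lemma~\ref{l:tools}(a), each move increases the essential supremum of $|Y-a|$ by at most $2(b-a)$. So $e(a,b)\le2n(b-a)$.

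Let $m=(a+b)/2$ and $e=\max\{e(a,m),e(m,b)\}$. We show that $Y_\x\in[a-e,b+e]$ for $\x\in[a,b]^n$, by induction on the number of agents not at $m$. This is clear if all reports lie in one closed half of $[a,b]$. Otherwise choose $x_i<m<x_j$. When agent $i$ reports $m$ instead, induction gives $|Y-m|\le b-m+e$. By Lemma~\ref{l:tools}(a), $|Y_\x-x_i|\le b-x_i+e$, and so $Y_\x\le b+e$. Agent $j$ gives $Y_\x\ge a-e$ in the same way. Repeated halving yields $e(a,b)\le2n(b-a)2^{-k}$ for all $k$. This proves the first claim.

Fix $t$ and a profile with no agent at $t$. Let $i$ be an agent farthest from $t$, at distance $M$, and move him towards $t$ by at most $M/3$. Throughout the move, $|Y-t|\le M$ and $|x_i-t|\ge 2M/3$. So the facility can be on his far side from $t$ only at distance at most $M/3$ from him. Apply Lemma~\ref{l:tools}(b) to the reversed move, at radii close to $|x_i-t|$. If $x_i<t$, it shows that $\PP(Y>t')$ is unchanged for all $t'$ near $t$. If $x_i>t$, it shows the same for $\PP(Y<t')$. In either case $\PP(Y>t)$ is unchanged.

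For any small $\delta>0$, finitely many such moves bring every agent to $t-\delta$ or $t+\delta$, according to his side. So two profiles with no agent at $t$, and the same agents to the right of $t$, have the same $\PP(Y>t)$. Letting $t'\downarrow t$ extends this to all profiles, and proves \eqref{e:line}.

The properties in $t$ are those of the tail of one distribution. For $S\subseteq S'$ and $t<t'<t''$, put $S$ at $t''$, $S'\setminus S$ at $t'$, and the rest at $t$. Then $\nu_t(S')\ge\nu_{t'}(S)$, and we let $t'\downarrow t$.
\end{proof}

A (unanimous) {\em generalized median}~\cite{moulin} is a rule
$$f(\x)=\max_{\emptyset\ne S\subseteq N}\ \min\big\{a_S,\ \min_{i\in S}x_i\big\},$$
where the $a_S\in[-\infty,\infty]$ are constants and $a_N=\infty$.

\begin{thm}\label{t:line}
A mechanism on the line is unanimous and strategyproof for the rich family $\mathcal C$ if and only if it can be implemented by drawing a generalized median from a fixed distribution and applying it to the reports. Such a mechanism is strategyproof for every nondecreasing cost.
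\end{thm}

\begin{proof}
No misreport brings the outcome of a generalized median closer, which gives sufficiency and the last claim. For necessity, apply Lemmas~\ref{l:env} and~\ref{l:line} with $J=\R$. Draw $u$ uniformly from $(0,1)$ and put $a_S=\inf\{t:\nu_t(S)\le u\}$. Then $a_N=\infty$, and $a_S>t$ exactly when $\nu_t(S)>u$. By monotonicity in $S$, we have $f(\x)>t$ exactly when $\nu_t(\{i:x_i>t\})>u$. So $f(\x)$ has distribution $\mu_\x$.
\end{proof}

\subsection{Trees}

A {\em branch} with root $t$ is a connected component of $G\setminus\{t\}$, where $t$ is any point of the tree.

\begin{definition}
A mechanism on a tree is a branch-voting mechanism if there are numbers $\nu_T(S)$, with $\nu_T(\emptyset)=0$ and $\nu_T(N)=1$, such that for every profile $\x$ and every branch $T$,
\begin{equation}\label{e:tree}
\mu_\x(T)=\nu_T(\{i:x_i\in T\}).
\end{equation}
\end{definition}

These numbers determine the mechanism. Equation \eqref{e:tree} also implies that the facility lies in $H(\x)$, the subtree spanned by the reports.

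The difficulty on a tree is that an agent cannot tell apart points at equal distance in different branches. We use Lemma~\ref{l:tools}(c) to separate them.

\begin{thm}\label{t:tree}
A mechanism on a tree is unanimous and strategyproof for the rich family $\mathcal C$ if and only if it is a branch-voting mechanism. Such a mechanism is strategyproof for every nondecreasing cost.
\end{thm}

\begin{proof}
Consider first a branch-voting mechanism. It is unanimous. The last paragraph of the proof of Lemma~\ref{l:line}, applied next to the root of $T$, shows that $\nu_T(S)$ is nondecreasing in $S$. The set $\{y:d(x_i,y)>r\}$ is a finite disjoint union of branches that do not contain $x_i$. A misreport by $i$ cannot lower the probability of any of them. So the mechanism is strategyproof for every nondecreasing cost.

Now suppose that the mechanism is unanimous and strategyproof for $\mathcal C$. Let the agents form two groups at points $z$ and $w$ of one edge. By unanimity and Lemma~\ref{l:tools}(a), the facility is within $d(z,w)$ of both points, so it lies in $[z,w]$. Lemma~\ref{l:line} therefore applies on this edge, in either orientation, with the two groups as agents. Define $\nu_T(S)$ as the probability of $T$ when $N\setminus S$ is at its root and $S$ is at a nearby point of $T$. Then \eqref{e:tree} holds whenever the agents occupy at most two points of one edge.

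The reports and the vertices of $G$ cut $H(\x)$ into segments. We prove \eqref{e:tree} by induction on their number $\kappa$. We have just treated $\kappa\le1$, so let $\kappa\ge2$. Each leaf $z$ of $H(\x)$ ends one segment, whose other end we call its {\em base}. Moving the agents at $z$ to the base gives a profile $\x^z$ with fewer segments, at which \eqref{e:tree} holds.

\medskip\noindent{\em Step 1: for each leaf $z$, $d(z,Y_\x)\le\max_id(z,x_i)$ almost surely.}
At $\x^z$ the facility lies in $H(\x^z)$. Apply Lemma~\ref{l:tools}(a) as the agents return from the base to $z$. This proves the bound for every profile with at most $\kappa$ segments.

\medskip\noindent{\em Step 2: branches at a leaf.}
Let $S$ be the set of agents at a leaf $z$ with base $b$. For $t\in[b,z)$, let $T_t$ be the branch with root $t$ that contains $z$. We claim that
\begin{equation}\label{e:leaf}
\mu_\x(T_t)\ge\nu_{T_t}(S).
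\end{equation}

Move $S$ to $t\in(b,z)$. Consider the countably many configurations of the other agents in which each other leaf either stays in place, or is moved along its segment to a rational distance (possibly zero) from its base. Fix one configuration, and let $w$ be a location in it. If $y\ne t$ and $d(w,y)=d(w,t)$, then $d(t,y)=2d(t,v)$, where $v$ is the point at which the paths from $w$ to $y$ and to $t$ part. This point is $w$ or a vertex of $G$, and $2d(t,v)$ changes at speed $2$ with $t$. Lemma~\ref{l:tools}(c) thus shows that, for all $t$ outside a countable set,
\begin{equation}\label{e:sphere}
\PP\big(d(w,Y)=d(w,t)\big)=\PP(Y=t)
\end{equation}
in all these configurations and for all their locations $w$. Fix such a $t$.

Take a leaf $w$ farthest from $t$, at distance $M$. If its base is within $M/3$ of it, move it there. Otherwise move it inward by between $M/4$ and $M/3$, to a rational distance from its base. Throughout the move, $d(t,Y)\le M$ by Step 1, while the moving agents are at least $2M/3$ from $t$. So the facility can be beyond them only at distance at most $M/3$. Lemma~\ref{l:tools}(b), applied to the reversed move at radii close to $d(w,t)$, shows that the left side of \eqref{e:sphere} is unchanged. Hence $\PP(Y=t)$ is unchanged.

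Repeat this until some leaf reaches its base. This takes finitely many moves, as every earlier move has length at least $d(t,b)/4$. The resulting profile satisfies \eqref{e:tree}, and $t$ is still a leaf occupied by $S$. Therefore, with $t'$ tending to $t$ from the side of $b$,
$$\PP(Y=t)=\lim\nu_{T_{t'}}(S)\ge\nu_{T_t}(S).$$
The same bound holds with the other agents in their original places. Return $S$ to $z$. By Lemma~\ref{l:tools}(a), $\mu_\x(T_t\cup\{t\})\ge\nu_{T_t}(S)$. This holds for a dense set of $t$, and taking limits from the side of $z$ proves \eqref{e:leaf}.

\medskip\noindent{\em Step 3: $\mu_\x(T)\ge\nu_T(\{i:x_i\in T\})$ for every branch $T$.}
We use induction on the number of agents in $T$, the case of none being trivial. Let $t$ be the root, and let $z$ be a report in $T$ farthest from $t$. Then $z$ is a leaf, and its segment points towards $t$. If its base $b$ is not in $T$, Step 2 applies.

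Otherwise take $d(z,b)<r<d(z,t)$. The set $\{y:d(z,y)>r\}$ is a disjoint union of branches $B_0,\dots,B_m$, where $B_0\supseteq G\setminus T$. Lemma~\ref{l:tools}(a) gives
$$\sum_{l=0}^m\mu_\x(B_l)\le\sum_{l=0}^m\mu_{\x^z}(B_l).$$
For $l\ge1$, the branch $B_l$ contains fewer agents than $T$, and contains the same agents at both profiles. The two induction hypotheses give $\mu_\x(B_l)\ge\mu_{\x^z}(B_l)$. Hence $\mu_\x(B_0)\le\mu_{\x^z}(B_0)$. As $r\uparrow d(z,t)$, the set $B_0$ decreases to $G\setminus T$. So $\mu_\x(T)\ge\mu_{\x^z}(T)$, and the right side is the required value because $b\in T$.

\medskip\noindent{\em Step 4: equality.}
Let $S=\{i:x_i\in T\}$. The set $G\setminus T$ is a decreasing limit of branches $T'$ that contain exactly the agents $N\setminus S$. By Step 3, $\mu_\x(G\setminus T)\ge\lim\nu_{T'}(N\setminus S)$. Evaluating at the two-point profile that defines $\nu_T(S)$ shows that this limit is $1-\nu_T(S)$. Together with Step 3, this proves \eqref{e:tree}.
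\end{proof}

\subsection{The Cycle}

We write the cycle as $\R/2\pi\mathbb Z$; a change of units preserves richness. Fix a unanimous mechanism that is strategyproof for $\mathcal C$. A profile spread around the cycle has no extreme agent, so the preceding argument is unavailable. We first identify the mechanism on tightly clustered profiles, and then show that it cannot depart from that form.

\begin{lemma}\label{l:cluster}
Partition $N$ into $A$ and $B$, where $B$ may be empty. Suppose there is $\beta$ such that, for every $\theta$, the profile with $A$ at $\theta$ and $B$ at $\theta+\pi$ gives these points probabilities $\beta$ and $1-\beta$. Let $J$ be an open interval of length $1/(4n)$. For $\xi\in J^n$, place $i\in A$ at $\xi_i$ and $i\in B$ at $\xi_i+\pi$. Then:
\begin{enumerate}
\item[(a)] The arcs $J$ and $J+\pi$ have probabilities $\beta$ and $1-\beta$. If $\beta>0$, the conditional distribution on $J$ has the form \eqref{e:line} as a function of $\xi$.
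\item[(b)] The restriction of the lottery to $J$ does not depend on the reports of $B$, and its restriction to $J+\pi$ does not depend on those of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta\in J$, and move the agents one at a time from $\theta$ or $\theta+\pi$ to their reports. Note that $d(\theta+\pi,y)=\pi-d(\theta,y)$. By Lemma~\ref{l:tools}(a), the distributions of $d(\theta,Y)$ before and after a move can be coupled within $2|J|$. So mass $\beta$ remains within $1/2$ of $\theta$, and the rest remains within $1/2$ of $\theta+\pi$.

Suppose $\beta>0$, and regard the conditional distribution near $\theta$ as a distribution on $\R$. It is unanimous in $\xi$. It also satisfies \eqref{e:env} on the line. To see this, cut off a test function $\phi$ so that it is unchanged on $[0,1]$ and vanishes beyond $2$. Then apply Lemma~\ref{l:env} to $\phi(r)$ for an agent in $A$, and to $\phi(\pi-r)$ for an agent in $B$. Lemma~\ref{l:line} shows that this distribution is supported in $J$ and has the form \eqref{e:line}.

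Let $j\in B$ and $S\subseteq N\setminus\{j\}$. Suppose that $\xi_j=t$, that $\xi_i>t$ for $i\in S$, and that $\xi_i<t$ for the remaining agents. The conditional probability of $t$ is then at least $\nu_t(S\cup\{j\})-\nu_t(S)\ge0$. But $t$ is the antipode of agent $j$. By Lemma~\ref{l:env}, the difference vanishes for almost every $t$, and by right-continuity for all $t$. So the distribution does not depend on $\xi_j$. The other arc is treated symmetrically.
\end{proof}

Take $B=\emptyset$, so that the hypothesis is unanimity. The resulting numbers $\nu_t(S)$ agree on overlapping arcs. They are locally nonincreasing and periodic in $t$, so they are constants $\nu(S)$.

From now on we represent profiles by vectors $\x\in\R^n$. The {\em spread} of $\x$ is $\max_ix_i-\min_ix_i$. Let $\tilde\mu_\x$ be the image on the cycle of the distribution on $\R$ whose tail at $t$ is $\nu(\{i:x_i>t\})$. It is supported on the reports, with weights that depend only on their order, and it is weakly continuous in $\x$. Put
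$$D_\x=\mu_\x-\tilde\mu_\x .$$
Call $\x$ {\em regular} if $D$ vanishes in a neighborhood of $\x$. Every vector of spread less than $1/(4n)$ is regular.

Let one agent move from $a$ to $b$, and write $D_s$ for $D$ when he is at $s$. For every smooth even function $\phi$ on the cycle,
\begin{equation}\label{e:cyc}
\int\phi(y-b)\,dD_b-\int\phi(y-a)\,dD_a=-\int_a^b\!\!\int\phi'(y-s)\,dD_s\,ds .
\end{equation}
Indeed, for $\mu$ this is \eqref{e:env}. It holds for $\tilde\mu$ because, between changes of order, only the atom at the agent's own location moves, and $\phi'(0)=0$.

\begin{lemma}\label{l:ae}
If $D$ vanishes almost everywhere in an open box, it vanishes everywhere in that box.
\end{lemma}

\begin{proof}
We show by induction on $|K|$, for $K\subseteq N$, that $D_\x=0$ for every $\x_K$ and almost every $\x_{N\setminus K}$. The case $K=\emptyset$ is the hypothesis, and $K=N$ is the conclusion.

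Fix $\x_K$ and $j\in K$. By induction and Fubini's theorem, for almost every $\x_{N\setminus K}$ the measure $D$ vanishes at almost every report of $j$. Under both $\mu$ and $\tilde\mu$, the distribution of $d(x_j,Y)$ is weakly continuous in $x_j$. So these two distributions agree at $\x$. In particular, $\mu_\x(\{x_j\})=\tilde\mu_\x(\{x_j\})$ for each $j\in K$.

For $l\notin K$, the points at distance $d(x_j,x_l)$ from $x_j$ are $x_l$ and $2x_j-x_l$. As $x_l$ moves, its distance from the second point changes at speed $2$. By Lemma~\ref{l:tools}(c), that point has $\mu_\x$-probability zero for almost every $x_l$. Hence $\mu_\x(\{x_l\})\ge\tilde\mu_\x(\{x_l\})$. So $\mu_\x\ge\tilde\mu_\x$, and the two probability measures are equal.
\end{proof}

\begin{lemma}\label{l:square}
Suppose $x_i^*-x_j^*\notin\pi\mathbb Z$. There is $\delta_0>0$, depending on $\x^*$, with the following property. Take a square of side $\delta<\delta_0$, with a corner at $\x^*$ and sides parallel to the $i$th and $j$th axes. If all points on the two sides not containing $\x^*$ are regular, then $\x^*$ is regular.
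\end{lemma}

\begin{proof}
Let $\rho_i(y)=2x_i^*-y$ and $\rho_j(y)=2x_j^*-y$ be the reflections of the cycle in the two reports. Their composition is the rotation by $\alpha=2(x_j^*-x_i^*)$, which is not the identity. Let $X$ be the set of reports in $\x^*$, and put
$$F_0=X\cup\rho_iX,\qquad F=F_0\cup(F_0+\alpha)\cup(F_0-\alpha).$$
Choose $\eta\in(0,1/2)$ so that distinct points of $F\cup\rho_iF\cup\rho_jF$ are more than $5\eta$ apart. Put $\delta_0=\eta/5$.

By compactness, we can thicken the square to a closed box $Q$, with $\x^*$ in its interior, such that $D=0$ on one face $\{x_i=\text{const}\}$ and on one face $\{x_j=\text{const}\}$. We may assume that $Q$ lies within $\delta$ of $\x^*$ in each coordinate. Move agent $i$ from his face to any $\x\in Q$. By Lemma~\ref{l:tools}(a), $d(x_i^*,Y_\x)$ is almost surely within $5\delta$ of one of the numbers $d(x_i^*,x_l^*)$. So $D_\x$ is supported within $\eta$ of $F_0$.

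Let $D^+_\x$ and $D^-_\x$ be the rotations of $D_\x$ by $\pm\alpha$, and put
$$W_\x=2D_\x-D_\x^+-D_\x^- .$$
This measure is supported within $\eta$ of $F$. It satisfies \eqref{e:cyc}, because $2\phi(u)-\phi(u+\alpha)-\phi(u-\alpha)$ is even whenever $\phi$ is. We show that it vanishes. For $z\in F$, define the local moments
$$M_k(z;\x)=\int_{[z-\eta,z+\eta]}(y-z)^k\,dW_\x(y),$$
and put $M_k(z;\x)=0$ for $z\notin F$. Let $k\ge0$, and suppose that all moments of order less than $k$ vanish throughout $Q$.

Let $\psi$ be a smooth function on the cycle that equals $u^k$ on $[-2\eta,2\eta]$ and vanishes outside $[-3\eta,3\eta]$. For $z\in F$, consider the even function
$$\phi(u)=\psi(u+x_i^*-z)+\psi(-u+x_i^*-z).$$
Write $x_i=x_i^*+v$. The first term of $\phi(y-x_i)$ equals $(y-z-v)^k$ within $\eta$ of $z$. The second equals $(-1)^k(y-\rho_iz-v)^k$ within $\eta$ of $\rho_iz$. Each vanishes on the rest of the support of $W_\x$. Since the lower moments are zero,
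$$\int\phi(y-x_i)\,dW_\x=M_k(z;\x)+(-1)^kM_k(\rho_iz;\x),\qquad\int\phi'(y-x_i)\,dW_\x=0 .$$
By \eqref{e:cyc}, the first expression does not depend on $x_i$. It vanishes on the face of agent $i$, so it vanishes on $Q$. This relation is symmetric in $z$ and $\rho_iz$, and is trivial when neither is in $F$, so it holds for every $z$. Agent $j$ gives the same relation with $\rho_j$. Hence $M_k(\cdot\,;\x)$ is invariant under rotation by $\alpha$.

On the other hand, $M_k(z)=2m_k(z)-m_k(z+\alpha)-m_k(z-\alpha)$, where $m_k$ is the corresponding, finitely supported, moment function of $D_\x$. Multiplying by $M_k(z)$, summing over $z$ and using the invariance, we get $\sum_zM_k(z)^2=0$. By induction all moments vanish, and $W_\x=0$ on $Q$.

Suppose now that $D_\x\ne0$ for some $\x\in Q$. This measure has total mass zero and is nonnegative away from the reports. So it has a negative atom at some report $z$. As $W_\x=0$, it also has a negative atom at $z+\alpha$ or $z-\alpha$, which must be another agent's report. The vectors in which two reports differ by exactly $\alpha$ modulo $2\pi$ form a null set. Lemma~\ref{l:ae} now shows that $\x^*$ is regular.
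\end{proof}

\begin{thm}\label{t:cycle}
A mechanism on a cycle is unanimous and strategyproof for the rich family $\mathcal C$ if and only if it is a random dictatorship: there are fixed probabilities $\lambda_1,\dots,\lambda_n$ such that $\mu_\x=\sum_i\lambda_i\delta_{x_i}$ for every $\x$.
\end{thm}

\begin{proof}
A random dictatorship is unanimous and strategyproof for every nondecreasing cost. For the converse, let $L$ be the infimum of the spreads of irregular vectors, with $L=\infty$ if there are none. We know that $L>0$. If $L$ is finite it is attained, because the irregular vectors form a closed set that is invariant under adding $2\pi$ to all coordinates.

\medskip\noindent{\em Step 1: if $L$ is finite, it is a multiple of $\pi$.}
Suppose not. Choose $a$ such that $[a,a+L]^n$ contains an irregular vector, and take one with the fewest coordinates equal to $a$ or $a+L$. It has $x_i=a$ and $x_j=a+L$ for some $i$ and $j$. Form a small square by moving these two agents inward. Its far sides have fewer coordinates at the endpoints, so they are regular. This contradicts Lemma~\ref{l:square}. In particular, all vectors of spread less than $\pi$ are regular.

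\medskip\noindent{\em Step 2: antipodal groups.}
Partition $N$ into nonempty sets $A$ and $B$, placed at $\theta$ and $\theta+\pi$. Moving either group slightly inward gives a regular vector. By Lemma~\ref{l:tools}(a), the points $\theta$ and $\theta+\pi$ have probabilities at least $1-\nu(B)$ and $\nu(B)$. So Lemma~\ref{l:cluster} applies.

To find the restriction of the lottery to $J$, we may by Lemma~\ref{l:cluster}(b) move all $\xi_j$, $j\in B$, below all $\xi_i$, $i\in A$. The spread is then less than $\pi$, and the restriction of $\tilde\mu$ to $J$ has not changed either. So $\mu$ and $\tilde\mu$ agree on $J$. Moving $A$ upward shows likewise that they agree on $J+\pi$. Thus the vector with $A$ at $\theta$ and $B$ at $\theta+\pi$ is regular.

Next, place a nonempty set $S\subseteq A$ at one point of $J$, above the rest of $A$. We have just shown that this point has probability $\nu(S\cup B)-\nu(B)$. We may instead move all $\xi_j$, $j\in B$, above it, and represent those reports by $\xi_j-\pi$. This vector also has spread less than $\pi$, and it gives the probability $\nu(S)$. Hence
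$$\nu(S\cup B)=\nu(S)+\nu(B)$$
for all disjoint $S$ and $B$. So $\tilde\mu$ is the random dictatorship with $\lambda_i=\nu(\{i\})$.

\medskip\noindent{\em Step 3: $L\ne\pi$.}
Otherwise some cube $[a,a+\pi]^n$ contains an irregular vector. Take one that maximizes $\sum_lx_l$. Its spread is $\pi$, so $x_i=a$ for some $i$. By Step 2, $a<x_j<a+\pi$ for some $j$. Form a small square by increasing both coordinates. Its far sides have larger sums, so they are regular. This again contradicts Lemma~\ref{l:square}.

Therefore $L\ge2\pi$. Every profile has a representative of spread less than $2\pi$, which completes the proof.
\end{proof}

\section{Optimality of the Median Mechanism}

\subsection{Uncertain Costs}

To define the median on a tree without ties, give agent 1 weight $3/2$ and the others weight $1$, and let $m$ minimize the weighted sum of distances. No set of agents has exactly half of the weight. So each branch with root $m$ has less than half of the weight, and at most $n/2$ agents. An arbitrary branch contains $m$ exactly when it has more than half of the weight. The median is thus a branch-voting mechanism.

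\begin{corollary}\label{c:ratio}
Let $\mathcal C$ be rich and $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] On a tree with at least one edge, every randomized mechanism that is strategyproof for $\mathcal C$ has ratio at least $2(\lfloor n/2\rfloor/n)^{1/p}$. The median has ratio at most $2^{1-1/p}$. It is therefore optimal for even $n$, and asymptotically optimal for odd $n$.
\item[(b)] On a cycle, the uniform random dictatorship has the best ratio among mechanisms that are strategyproof for $\mathcal C$. For $p=1$ this ratio is $2-2/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume unanimity. For (a), fix an edge and a set $S$ of $\lfloor n/2\rfloor$ agents. The monotone function $\nu_t(S)$ is continuous at some interior point $t$ of the edge. Put $S$ at $t+\eta$ and the others at $t-\eta$. As $\eta\to0$, the facility is at one of these two points with probability tending to $1$. Either point has social cost at least $2\eta\lfloor n/2\rfloor^{1/p}$, while $t$ has social cost $\eta n^{1/p}$.

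For the upper bound we adapt the pairing argument of~\cite{fsy}. Let $p<\infty$ and $o\ne m$. Pair each agent $i$ in the branch at $m$ containing $o$ with a different agent $j$ outside it. Then
$$d(x_i,m)^p\le2^{p-1}\big(d(x_i,o)^p+d(m,o)^p\big),\qquad d(x_j,m)^p+d(m,o)^p\le d(x_j,o)^p .$$
So the pair's sum of $p$th powers at $m$ is at most $2^{p-1}$ times its sum at $o$. Unpaired agents are closer to $m$ than to $o$. The case $p=\infty$ follows by taking limits.

For (b), averaging any random dictatorship over relabelings of the agents gives the uniform one, and cannot increase the ratio. The value for $p=1$ is known~\cite{afpt}: the triangle inequality gives $\frac1n\sum_{i\ne j}d(x_i,x_j)\le(2-\frac2n)\sum_id(x_i,o)$, with equality when all agents but one are at $o$.
\end{proof}

\subsection{A Single Known Exponent}

Suppose the planner knows the exponent $q>1$. Randomization can then help again. For even $n$, however, it helps only if she sometimes builds beyond all the agents.

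\begin{thm}\label{t:known}
Let $G$ be the line and fix $q>1$.
\begin{enumerate}
\item[(a)] A mechanism that is strategyproof for $r^q$, and always locates the facility between the extreme reports, has ratio at least $2(\lfloor n/2\rfloor/n)^{1/p}$ for every $p$.
\item[(b)] Some mechanism is strategyproof for $r^q$ and has ratio less than $2$ for $p=\infty$. In particular, it is unanimous but is not a lottery over generalized medians.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), put $\lfloor n/2\rfloor$ agents at $s>0$ and the others at $0$. Let $Z_s=(s-Y_s)/s\in[0,1]$. Equation \eqref{e:one} uses only one cost function. Here $V(s)=s^q\,\E Z_s^q$, so it gives
$$\frac{d}{ds}\,\E Z_s^q=\frac qs\,\E[Z_s^{q-1}(1-Z_s)]$$
almost everywhere. The function $\E Z_s^q$ is locally Lipschitz and bounded, while $\int_1^\infty ds/s$ diverges. Hence the expectation on the right tends to zero along some sequence. Along it, $\max\{Z_s,1-Z_s\}\to1$ in probability. The social cost is at least $s\lfloor n/2\rfloor^{1/p}\max\{Z_s,1-Z_s\}$, and the optimum is at most $sn^{1/p}/2$.

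For (b), let $a\le b$ be the extreme reports. Draw $\theta\in(-\pi/2,\pi/2)$ with density proportional to $\cos^q\theta$, and put
$$Y=\frac{a+b}2+\frac{b-a}2\tan\theta .$$
Over this range of angles, $\int|u\cos\theta-v\sin\theta|^q\,d\theta=(u^2+v^2)^{q/2}\int\cos^q\theta\,d\theta$. Therefore\footnote{The lottery reproduces the distance from $z$ to the point $(\frac{a+b}2,\frac{b-a}2)$ of the plane. That point is the output of the Augmented Midpoint Mechanism of Gomes et al.~\cite{gkss}.}
$$\E|z-Y|^q=\Big(\frac{(z-a)^2+(z-b)^2}2\Big)^{q/2}.$$
An agent at $z$ cannot bring either extreme report closer by lying, so the mechanism is strategyproof. Its ratio for the maximum distance is
$$1+\E|\tan\theta|=1+\frac{\int|\sin\theta|\cos^{q-1}\theta\,d\theta}{\int\cos^q\theta\,d\theta}<2,$$
by H\"older's inequality and $\int|\sin\theta|^q\,d\theta=\int\cos^q\theta\,d\theta$.
\end{proof}

\section{Discussion}

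On the line, the advantage of strategyproofness in expectation over lotteries of deterministic mechanisms does not survive uncertainty described by a rich family, however close to linear its costs are. Our results do not characterize the mechanisms for the exactly linear cost, and they do not determine the best $L_p$ ratio in that model.

The proofs use two features of the model. The first is that costs are smooth at the agent's own location. When $c'(0)>0$, an atom at that location turns the first-order condition into an inequality, and this is what LRM exploits. The second is that strategyproofness is exact. It would be useful to know how close an approximately strategyproof mechanism must be to those found here.

Two extensions seem natural. One is to networks that contain a cycle together with other edges. The results of~\cite{sv,prs} suggest a random dictatorship on the cycles and the paths joining them, with branch voting on the attached trees. The other is to mechanisms that ask each agent for his exponent as well as his location. Theorem~\ref{t:known}(a) still limits such mechanisms if they stay between the extreme reports, but we do not know how well they can do otherwise.

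\begin{thebibliography}{99}

\bibitem{afpt} N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

\bibitem{bj} K.~C. Border and J.~S. Jordan. Straightforward elections, unanimity and phantom voters. {\em Review of Economic Studies}, 50:153--170, 1983.

\bibitem{clw} H.~Chan, J.~Lin, and C.~Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.

\bibitem{dp} S.~Dughmi and Y.~Peres. Mechanisms for risk averse agents, without loss. arXiv:1206.2957, 2012.

\bibitem{eps} L.~Ehlers, H.~Peters, and T.~Storcken. Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences. {\em Journal of Economic Theory}, 105:408--434, 2002.

\bibitem{fsy} I.~Feigenbaum, J.~Sethuraman, and C.~Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. {\em Mathematics of Operations Research}, 42, 2017. arXiv:1305.2446.

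\bibitem{fw} M.~Feldman and Y.~Wilf. Strategyproof facility location and the least squares objective. In {\em ACM Conference on Electronic Commerce}, pages 873--890, 2013.

\bibitem{ft} D.~Fotakis and C.~Tzamos. Strategyproof facility location for concave cost functions. {\em Algorithmica}, 76:143--167, 2016.

\bibitem{gkss} R.~Gomes, S.~Klumper, G.~Sch\"afer, and J.~Schl\"oter. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196, 2026.

\bibitem{hastings} J.~Hastings. Strategic facility location with $p$-norm social costs. arXiv:2606.12187, 2026.

\bibitem{lswz} P.~Lu, X.~Sun, Y.~Wang, and Z.~A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In {\em ACM Conference on Electronic Commerce}, 2010.

\bibitem{meir} R.~Meir. Strategyproof facility location for three agents on a circle. In {\em Symposium on Algorithmic Game Theory}, 2019.

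\bibitem{ms} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. {\em Econometrica}, 70:583--601, 2002.

\bibitem{morimoto} S.~Morimoto. Maximal domain for strategy-proof probabilistic rules in economies with one public good. {\em Social Choice and Welfare}, 41, 2013.

\bibitem{moulin} H.~Moulin. On strategy-proofness and single peakedness. {\em Public Choice}, 35:437--455, 1980.

\bibitem{prs} H.~Peters, S.~Roy, and S.~Sadhukhan. Unanimous and strategy-proof probabilistic rules for single-peaked preference profiles on graphs. {\em Mathematics of Operations Research}, 46, 2021.

\bibitem{prss} H.~Peters, S.~Roy, A.~Sen, and T.~Storcken. Probabilistic strategy-proof rules over single-peaked domains. {\em Journal of Mathematical Economics}, 52:123--127, 2014.

\bibitem{pt} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. {\em ACM Transactions on Economics and Computation}, 1(4):18, 2013.

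\bibitem{pu} M.~Pycia and M.~U. \"Unver. Decomposing random mechanisms. {\em Journal of Mathematical Economics}, 61:21--33, 2015.

\bibitem{sv} J.~Schummer and R.~V. Vohra. Strategy-proof location on a network. {\em Journal of Economic Theory}, 104:405--428, 2002.

\end{thebibliography}

\end{document}
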